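\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\SIW}{\mathcal{SIW}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\HCM}{\mathrm{HCM}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\boldsymbol{w}}

\begin{document}
\title{\textbf{Bounded mergers of weighted majority games and the characterization of the Colomer-Martínez power index}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Colomer-Martínez and Holler-Colomer-Martínez power indices are characterized by efficiency, null player, weighted symmetry, and a mergeability property that applies to any number of weighted majority games \citep{AAM}. We ask how many games have to be merged at once. For $n$ players, we prove that the least sufficient number lies between $(\frac13-o(1))\binom{n}{\lfloor n/2\rfloor}$ and $(\frac12+o(1))\binom{n}{\lfloor n/2\rfloor}$, and we compute it for $n\le 8$. We also prove a unique factorization theorem that identifies, for each bound on the number of merged games, the games in which the four properties still determine the index. With mergers of two games, these have at most $n$ minimal winning coalitions. Finally, we apply the results to the National Assembly of Ecuador.
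\end{abstract}

\section{Introduction}

A power index measures the influence of each player in a voting body. A characterization justifies an index through properties that can be examined one at a time, so it matters how much each property demands.

Indices based on minimal winning coalitions are usually characterized with a mergeability property: the power in a union of games is an average of the powers in its components. For the Deegan-Packel index \citep{DP} and the Public Good index \citep{HP}, this property involves two simple games. Two are enough, because minimal winning coalitions can be added one by one without leaving the class of simple games.

The Colomer-Martínez index \citep{CM} depends on the weights of the players, and a union of weighted majority games need not be weighted. \citet{AAM} overcame this difficulty by introducing WM-mergeable games. They characterized the Colomer-Martínez index and a new index, the Holler-Colomer-Martínez index. Unlike the classical properties, theirs are stated for an arbitrary number of games. Their proof merges, in a single step, one game for each minimal winning coalition. With $n$ players, this can mean $\binom{n}{\lfloor n/2\rfloor}$ games.

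It is then natural to ask whether two games would suffice, or some fixed number, or a number polynomial in $n$. The main objective of this paper is to show that none of these does. Both characterizations remain valid for $n$ players if and only if mergers of up to $P(n)$ games are allowed, where
\[
\Big(\frac13-o(1)\Big)\binom{n}{\lfloor n/2\rfloor}\le P(n)\le 1+\binom{n-1}{\lfloor (n-1)/2\rfloor}=\Big(\frac12+o(1)\Big)\binom{n}{\lfloor n/2\rfloor}.
\]
Thus the size of the mergers in the original proof is unavoidable, up to a factor $3+o(1)$.

The tool that links the properties to this number is a unique factorization. If a game is split repeatedly into at most $p$ components, the final pieces do not depend on the choices made. The properties determine the index in a game exactly when every piece has one minimal winning coalition. For $p=2$, this becomes a simple test on the lightest members of the minimal winning coalitions.

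The closest earlier results come from combinatorics. When all weights are $1$ and the quota is $k$, splitting the game amounts to partitioning the complete $k$-uniform hypergraph into proper cliques. \citet{dBE} proved that $n$ cliques are needed for $k=2$. \citet[Theorem 4]{AMMV} proved that, for $n>k\ge2$, at least $\binom nk/\binom{x+k-1}{k}$ are needed, where $x>0$ solves $n=x^2+x+k-1$. For $k$ close to $n/2$, this bound is $2^{n-\Theta(\sqrt n\log n)}$. We improve it in that range with a count in the manner of \citet{Johnson}, which gives order $2^n/n$ for a suitable quota. To reach the correct order $2^n/\sqrt n$ of $P(n)$, we use unequal weights.

Section~\ref{sec:pre} recalls the indices and their properties. Section~\ref{sec:fact} contains the factorization. In Section~\ref{sec:char}, the indices that satisfy the bounded properties are studied. Section~\ref{sec:number} estimates $P(n)$. Section~\ref{sec:ecu} treats the National Assembly of Ecuador, and Section~\ref{sec:conc} concludes.

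\section{Preliminaries}\label{sec:pre}

Let $N$ be a set of $n\ge2$ players. A \textit{weighted majority game}, or \textit{game} for short, is a tuple $G=[q;\w]$ with non-negative weights and $0<q\le w_N$, where $w_S=\sum_{i\in S}w_i$. Different tuples are regarded as different games, and $\SIW(N)$ is the set of all of them. A coalition $S$ is \textit{winning} if $w_S\ge q$, and \textit{losing} otherwise. We write $M(G)$ for the set of minimal winning coalitions and $M_i(G)$ for those that contain $i$. Player $i$ is \textit{null} if $M_i(G)=\emptyset$. Every player of weight zero is null.

Following \citet{AAM}, the \textit{WM-union} of $t\ge2$ games $G^k=[q^k;\w^k]$ is the game $G$ with quota $\min_k q^k$ and weights $w_i=\max_k w_i^k$. The games are \textit{WM-mergeable} if
\begin{enumerate}
\item their quotas are equal,
\item the non-zero weights among $w_i^1,\dots,w_i^t$ are equal, for each $i\in N$,
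\item every $S\subsetneq N$ that loses in all the games $G^k$ loses in $G$,
\item $|M(G)|=\sum_{k=1}^t|M(G^k)|$.
\end{enumerate}
In this case we call $G$ the \textit{merger} of $G^1,\dots,G^t$.

A \textit{power index} is a map $f:\SIW(N)\to\mathbb R^N$. The Colomer-Martínez and Holler-Colomer-Martínez indices are
\[
\CM_i(G)=\frac1{|M(G)|}\sum_{S\in M_i(G)}\frac{w_i}{w_S},
\qquad
\HCM_i(G)=\frac{|M_i(G)|\,w_i}{\sum_{S\in M(G)}w_S}.
\]
They can be treated together. Throughout the paper, $(\Phi,m)$ is either of the pairs
\[
\Phi=\CM,\quad m(G)=|M(G)|
\qquad\text{or}\qquad
\Phi=\HCM,\quad m(G)=\sum_{S\in M(G)}w_S .
\]
Let $p\ge2$ be an integer. We consider the following properties of an index $f$.

\begin{description}
\item[EFF:] (\textit{efficiency}) $\sum_{i\in N}f_i(G)=1$ for every game $G$.
\item[NP:] (\textit{null player}) $f_i(G)=0$ whenever $i$ is null in $G$.
\item[SYMw:] (\textit{weighted symmetry}) $f_i(G)/f_j(G)=w_i/w_j$ whenever $M(G)=\{S\}$ and $i,j\in S$.
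\item[MER($p$):] (\textit{$p$-mergeability}) whenever $G$ is the merger of $G^1,\dots,G^t$ with $2\le t\le p$,
\[
m(G)f(G)=\sum_{k=1}^t m(G^k)f(G^k).
\]
\end{description}

Requiring MER($p$) for all $p$ gives the property DPMw of \citet{AAM} when $\Phi=\CM$, and their property HCMw when $\Phi=\HCM$. They prove that $\Phi$ is the only index satisfying EFF, NP, SYMw, and MER($p$) for all $p$. Note that EFF, NP, and SYMw already give $f(G)=\Phi(G)$ when $|M(G)|=1$.

\section{Factorization of weighted majority games}\label{sec:fact}

First, mergers are described in terms of coalitions. For a winning coalition $A$ of $G$, let $G_A$ be the game obtained by replacing all weights outside $A$ with zero. A coalition $S$ wins in $G_A$ exactly when $S\cap A$ wins in $G$, so
\[
M(G_A)=\{S\in M(G):S\subseteq A\}.
\]

\begin{definition}
A \textit{division} of a winning coalition $A$ is a family $B_1,\dots,B_t$ of $t\ge2$ winning subsets of $A$, called \textit{blocks}, such that each $S\in M(G_A)$ is contained in exactly one block. A division of $G$ is a division of $N$.
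\end{definition}

Since every winning coalition contains a minimal one,
\begin{equation}\label{eq:losing}
\text{the intersection of two different blocks is losing.}
\end{equation}
In particular, blocks are proper subsets of $A$.

\begin{lemma}\label{lem:div}
A game $G$ is the merger of $G^1,\dots,G^t$ if and only if $G^k=G_{B_k}$ for a division $B_1,\dots,B_t$ of $G$ that covers all players of positive weight.
\end{lemma}

\begin{proof}
The games satisfy conditions 1 and 2 and have WM-union $G$ if and only if $G^k=G_{B_k}$ for winning coalitions $B_k$ that cover the players of positive weight. Indeed, one can take as $B_k$ the players of positive weight in $G^k$. As $N$ wins in every game, condition 3 then says that each $S\in M(G)$ lies in some $B_k$. Given this, condition 4 says that it lies in only one.
\end{proof}

The covering requirement is harmless. Players outside all blocks are null, and adding them to $B_1$ does not change $M(G_{B_1})$.

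\begin{definition}
If $|M(G)|\ge2$, the \textit{merging number} $\mu(G)$ is the least number of blocks in a division of $G$, that is, the least number of games whose merger is $G$. The largest merging number of an $n$-player game is denoted by $P(n)$.
\end{definition}

The family $M(G)$ is itself a division, so $\mu(G)\le|M(G)|$. Note that $\mu(G)$ depends only on $M(G)$.

\begin{example}
The game $[4;3,2,1]$ has the division $\{1,2\},\{1,3\}$, so its merging number is $2$. In $[2;1,1,1]$ the only possible blocks are the three pairs, so its merging number is $3$.
\end{example}

\begin{definition}
A winning coalition $F$ is \textit{$p$-prime} if it is the union of the minimal winning coalitions that it contains and it has no division with at most $p$ blocks. The \textit{$p$-factors} of $G$ are the $p$-prime coalitions that are maximal under inclusion. Their set is denoted by $\F_p(G)$.
\end{definition}

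Every minimal winning coalition is $p$-prime. If $G$ has no division with at most $p$ blocks, its only $p$-factor is the set of non-null players.

\begin{theorem}\label{thm:fact}
Let $G\in\SIW(N)$ and $p\ge2$.
\begin{enumerate}
\item[(a)] If $B_1,\dots,B_t$ is a division of $G$ with $t\le p$, then $\F_p(G)$ is the disjoint union of the sets $\F_p(G_{B_k})$.
\item[(b)] Each minimal winning coalition is contained in exactly one $p$-factor.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $F$ be $p$-prime. Each member of $M(G_F)$ lies in exactly one of the sets $F\cap B_k$. If two or more of these sets were winning, the winning ones would form a division of $F$ with at most $p$ blocks. Hence exactly one is winning. It contains every member of $M(G_F)$, and therefore their union $F$. So each $p$-prime coalition lies in exactly one block.

The $p$-prime coalitions of $G_{B_k}$ are precisely those of $G$ contained in $B_k$. Moreover, two nested $p$-prime coalitions lie in the same block. Thus a $p$-prime coalition is maximal in $G$ if and only if it is maximal in its block.

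(b) We use induction on $|M(G)|$. If $G$ has no division with at most $p$ blocks, its only factor contains every minimal winning coalition. Otherwise, apply (a) and the induction hypothesis to the games $G_{B_k}$, each of which has fewer minimal winning coalitions.
\end{proof}

Consequently, suppose that $N$ is divided into at most $p$ blocks, that the blocks are divided in the same way, and so on for as long as possible. Delete from each final block $B$ the players that are null in $G_B$. The result is always $\F_p(G)$.

\section{Characterization of the indices under bounded mergeability}\label{sec:char}

The factorization suggests that power may be chosen freely on the factors. To make this precise, we use one auxiliary property, which is a fixed-population analogue of the null player out property of \citet{DH}. Both $\CM$ and $\HCM$ satisfy it.

\begin{description}
\item[NWI:] (\textit{null weights independence}) $f(G)=f(G_C)$, where $C$ is the set of non-null players of $G$.
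\end{description}

\begin{definition}
A game is \textit{$p$-prime} if its players of positive weight form a $p$-prime coalition. A \textit{$p$-seed} is a map $\varphi$ that assigns to each $p$-prime game $H$ a vector $\varphi(H)\in\mathbb R^N$ which adds up to $1$, vanishes on the players of weight zero, and equals $\Phi(H)$ if $|M(H)|=1$.
\end{definition}

\begin{theorem}\label{thm:all}
An index $f$ satisfies EFF, NP, SYMw, MER($p$), and NWI if and only if there is a $p$-seed $\varphi$ such that, for every game $G$,
\begin{equation}\label{eq:seed}
f(G)=\sum_{F\in\F_p(G)}\frac{m(G_F)}{m(G)}\,\varphi(G_F).
\end{equation}
\end{theorem}

\begin{proof}
\textit{Existence}. Let $f$ be given by \eqref{eq:seed}. By Theorem~\ref{thm:fact}(b), the coefficients add up to $1$, so EFF holds. Null players belong to no factor, and their weights affect neither the factors nor $m$. This gives NP and NWI. If $M(G)=\{S\}$, then $S$ is the only factor and $f(G)=\Phi(G_S)$, so SYMw holds. Finally, MER($p$) follows from Lemma~\ref{lem:div} and Theorem~\ref{thm:fact}(a), because $(G_B)_F=G_F$ for $F\subseteq B$.

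\textit{Uniqueness}. Let $f$ satisfy the five properties. Its restriction $\varphi$ to the $p$-prime games is a $p$-seed. We prove \eqref{eq:seed} by induction on $|M(G)|$. If $G$ has no division with at most $p$ blocks, then \eqref{eq:seed} is NWI. Otherwise, $G$ is the merger of at most $p$ games with fewer minimal winning coalitions. The two sides of \eqref{eq:seed} agree on these games and both satisfy MER($p$), so they agree on $G$.
\end{proof}

The next result concerns only the four original properties; NWI is not assumed. We say that $G$ is \textit{$p$-determined} if $f(G)=\Phi(G)$ for every index $f$ on $\SIW(N)$ that satisfies EFF, NP, SYMw, and MER($p$).

\begin{theorem}\label{thm:threshold}
A game is $p$-determined if and only if all its $p$-factors are minimal winning coalitions. Consequently, EFF, NP, SYMw, and MER($p$) characterize $\Phi$ on $\SIW(N)$ if and only if $p\ge P(n)$.
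\end{theorem}

\begin{proof}
Suppose that $\F_p(G)=M(G)$, and let $f$ satisfy the four properties. We use induction on $|M(G)|$, the case $|M(G)|=1$ being clear. If $|M(G)|\ge2$, there are several factors, so $G$ is the merger of at most $p$ games. By Theorem~\ref{thm:fact}(a), all factors of these games are minimal winning coalitions. Hence $f$ and $\Phi$ agree on them, and MER($p$) gives $f(G)=\Phi(G)$.

Conversely, let $F$ be a factor that is not a minimal winning coalition. Then $|M(G_F)|\ge2$ and $|F|\ge2$. By Theorem~\ref{thm:all}, $\Phi$ comes from a seed. Change this seed only at $G_F$, by transferring some power between two players of $F$. Formula \eqref{eq:seed} gives an index that satisfies the properties and differs from $\Phi$ at $G$.

If $p\ge P(n)$, no such factor exists in any game, since it would satisfy $\mu(G_F)>p$. If $p<P(n)$, take $G$ with $\mu(G)>p$. Its only factor contains at least two minimal winning coalitions.
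\end{proof}

Note that the failure for $p<P(n)$ is not repaired by the usual regularity requirements. Consider the seed that, on $p$-prime games with several minimal winning coalitions, shares the power equally among the players of largest weight. The resulting index is non-negative, anonymous, and invariant under a common rescaling of the quota and the weights. It can be defined for all player sets at once, and deleting null players does not affect it. Now take a game with $\mu(G)>p$ and increase its weights slightly, so that they become distinct while $M(G)$ is unchanged. This index gives all the power to one player, whereas $\Phi$ is positive for every non-null player.

Next, the classical case of two games is solved explicitly. Given $G$, label the players so that $w_1\ge\dots\ge w_n$. The \textit{last member} of a coalition is its player with the largest label.

\begin{theorem}\label{thm:two}
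Minimal winning coalitions with the same last member lie in the same $2$-factor. A game is $2$-determined if and only if no two of its minimal winning coalitions have the same last member. In particular, a $2$-determined game has at most $n$ minimal winning coalitions.
\end{theorem}

\begin{proof}
For the first statement, it suffices to show that a division $B,B'$ of a winning coalition never separates two such coalitions. Suppose that $S\subseteq B$ and $S'\subseteq B'$ are minimal winning and have the same last member $z$. The sets $Q=S\setminus B'$ and $Q'=S'\setminus B$ are non-empty and do not contain $z$.

Take $b\in Q'$. Since $b\notin S$ and $w_b\ge w_z$, the coalition $(S\setminus\{z\})\cup\{b\}$ contains a minimal winning coalition $T$. As $S\setminus\{z\}$ is losing, $b\in T$. Thus $T\not\subseteq B$, so $T\subseteq B'$ and $T\cap Q=\emptyset$. Therefore
\[
w_S-w_z-w_Q+w_b\ \ge\ w_T\ \ge\ q\ >\ w_S-w_z .
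\]
It follows that $w_{Q'}\ge w_b>w_Q$. Exchanging the roles of $S$ and $S'$ gives $w_Q>w_{Q'}$, a contradiction.

By Theorem~\ref{thm:threshold}, the last members in a $2$-determined game are therefore distinct. Conversely, suppose that they are distinct and that a $2$-factor $F$ has $|M(G_F)|\ge2$. The last member $z$ of $F$ belongs to some $S\in M(G_F)$, and it is the last member of every such coalition that contains it. Hence $S$ is unique. Then $S$ and $F\setminus\{z\}$ form a division of $F$, which is impossible.
\end{proof}

The bound $n$ is attained by $[1;1,\dots,1]$. The following example shows that no polynomial bound holds once three games can be merged.

\begin{example}
Let $H_\ell=[2^\ell-1;2^{\ell-1},2^{\ell-1},\dots,2,2,1,1]$, with $2\ell$ players. For $\ell\ge2$, let $a,b$ be the two heaviest players. The minimal winning coalitions are $\{a,b\}$ and the sets $S\cup\{a\}$ and $S\cup\{b\}$ with $S\in M(H_{\ell-1})$. Hence $|M(H_\ell)|=3\cdot2^{\ell-1}-1$, and $\{a,b\}$, $N\setminus\{a\}$, $N\setminus\{b\}$ form a division. Inside each of the last two blocks, the successive divisions of $H_{\ell-1}$ can be repeated with the remaining heaviest player added to every block. By induction, $H_\ell$ is $3$-determined.
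\end{example}

\section{The number of games that must be merged}\label{sec:number}

By Theorem~\ref{thm:threshold}, it remains to estimate $P(n)$. We use the theorem of \citet{Sperner}: a family of subsets of an $a$-set, none of which contains another, has at most $\binom a{\lfloor a/2\rfloor}$ members. For even $a$, equality holds only for the family of all $a/2$-subsets. Let $U_{n,k}$ denote the $n$-player game $[k;1,\dots,1]$.

\begin{theorem}\label{thm:upper}
For every $n\ge2$,
\[
P(n)\le1+\binom{n-1}{\lfloor (n-1)/2\rfloor}.
\]
Equality holds for $n=2,\dots,8$, where the values are $2,3,4,7,11,21,36$.
\end{theorem}

\begin{proof}
If $|M(G)|\ge2$, some player $i$ belongs to some, but not all, minimal winning coalitions. For any such player, $N\setminus\{i\}$ and the members of $M_i(G)$ form a division. Thus
\begin{equation}\label{eq:pencil}
\mu(G)\le1+|M_i(G)|,
\end{equation}
and the bound follows from Sperner's theorem applied to $\{S\setminus\{i\}:S\in M_i(G)\}$.

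For $n=2$, take $U_{2,1}$. For $3\le n\le8$, consider a division of $U_{n,k}$ with $k=\lfloor n/2\rfloor+1$. If one block is $N\setminus\{i\}$, then by \eqref{eq:losing} the others are the $k$-sets containing $i$. This gives $1+\binom{n-1}{k-1}$ blocks, which is the stated value.

Otherwise all blocks have at most $n-2$ players, and so $n\ge5$. For $n=5,6$ they all have $k$ players, giving $10$ and $15$ blocks. For $n=7,8$ they have $k$ or $k+1=n-2$ players, and by \eqref{eq:losing} the complements of the larger blocks are disjoint pairs. Each larger block contains $k+1$ minimal winning coalitions. Hence there are at least $\binom nk-k\lfloor n/2\rfloor$ blocks, that is, $23$ and $36$.
\end{proof}

Next, larger games with equal weights are considered. A \textit{Steiner system} $S(a,b,n)$ is a family of $b$-subsets of an $n$-set in which each $a$-subset lies in exactly one member. The proof below extends the count behind the bound of \citet{Johnson} to blocks of different sizes.

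\begin{theorem}\label{thm:equal}
Let $k\ge3$ and $s=n-k\ge4$. Then
\[
\mu(U_{n,k})\ \ge\ \binom nk-\frac{k}{s-1}\binom n{k+2}\ \ge\ \frac{2k+2-n}{k+2}\binom nk .
\]
The first inequality is an equality if a Steiner system $S(s-2,s-1,n)$ exists.
\end{theorem}

\begin{proof}
Consider a division with $t$ blocks. A block $B$ has $k+d$ players, with $0\le d\le s-1$. Put $\sigma(B)=\binom{k+d}k-1$, so that $\sum_B\sigma(B)=\binom nk-t$.

Let $a(B)$ be the number of $(k+2)$-sets with at least $k+1$ players in $B$. A set counted for two blocks would give them $k$ common players, against \eqref{eq:losing}. Thus $\sum_Ba(B)\le\binom n{k+2}$. Moreover,
\[
a(B)=(s-d)\binom{k+d}{k+1}+\binom{k+d}{k+2}
=\frac1{k+1}\binom{k+d}{k}\left[d(s-d)+\frac{d(d-1)}{k+2}\right].
\]
We claim that $a(B)\ge(s-1)\sigma(B)/k$. For $d=0,1$, equality holds. For $d\ge2$, it is enough that the bracket be at least $(s-1)(1+1/k)$. If $2\le d\le s-2$, this follows from $d(s-d)\ge2(s-2)\ge\frac43(s-1)$. If $d=s-1$, it follows from $(s-2)/(k+2)\ge1/k$. Summing over the blocks proves the first inequality. The second follows from
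\[
\frac k{s-1}\binom n{k+2}=\frac{ks}{(k+1)(k+2)}\binom nk\le\frac s{k+2}\binom nk .
\]

A system $S(s-2,s-1,n)$ has $\binom n{k+2}/(s-1)$ members. Their complements have $k+1$ players, and any two share at most $k-1$. Together with the $k$-sets that lie in none of them, they form a division attaining the bound.
\end{proof}

\begin{example}
The affine plane of order $3$ is a system $S(2,3,9)$, so $\mu(U_{9,5})=126-60=66$. It follows that the bound $71$ of Theorem~\ref{thm:upper} is not attained for $n=9$. Indeed, suppose that $\mu(G)=71$. By \eqref{eq:pencil} and the equality case of Sperner's theorem, all $5$-sets containing some player $i$ are minimal winning. Then \eqref{eq:pencil} applies to every player, so $M(G)=M(U_{9,5})$, a contradiction.
\end{example}

With $k=\lfloor n/2+\sqrt n\rfloor$, Theorem~\ref{thm:equal} gives $P(n)=\Omega(2^n/n)$. The main result gains the missing factor $\sqrt n$. Its proof uses weight classes of rapidly increasing sizes. In such a game, a block that extends a typical minimal winning coalition by a light player must contain most of the next class, then most of the class after that, and so on. Only one block can be that large.

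\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ and all sufficiently large $n$, there is an $n$-player game $G$ with
\[
\mu(G)\ge\Big(\frac13-\varepsilon\Big)\binom n{\lfloor n/2\rfloor}.
\]
Its weights are positive integers within a factor $3/2$ of each other, and its quota is $\lfloor w_N/2\rfloor+1$. In particular, $P(n)=\Theta(2^n/\sqrt n)$.
\end{theorem}

\begin{proof}
\textit{The game}. Fix an integer $r\ge2$ and numbers $\frac12<\theta_{2r}<\theta_{2r+1}<\dots<\theta_{3r-1}<1$. All asymptotic notation refers to $n\to\infty$ with these numbers fixed. Partition $N$ into classes $N_{2r},\dots,N_{3r}$, and give weight $j$ to the players of $N_j$. The sizes $n_j=|N_j|$ are $n_j=\lfloor n^{\theta_j}\rfloor$ for $j<3r$, and the remaining players form $N_{3r}$. Thus
\begin{equation}\label{eq:sizes}
n_{3r}=n-o(n),\qquad n_j=o(n_{j+1})\ \text{ for } j<3r,\qquad n=o(n_{2r}^2).
\end{equation}
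Let $q=\lfloor w_N/2\rfloor+1$. The \textit{excess} of $S$ is $w_S-q$, and $L_u$ is the set of coalitions with excess $u$. For $0\le u<2r$, all members of $L_u$ are minimal winning. Put
\[
K=\frac1{3r}\binom n{\lfloor n/2\rfloor}=\frac{1+o(1)}{3r}\,2^n\sqrt{\frac2{\pi n}} .
\]

\textit{Step 1: counting coalitions}. We claim that, for fixed $u$ and $c$, and uniformly over $T\subseteq Z\subseteq N$ with $|Z|\le c$,
\begin{equation}\label{eq:count}
|\{S\in L_u:S\cap Z=T\}|=\big(2^{-|Z|}+o(1)\big)K.
\end{equation}
Let $n'=|N_{3r}\setminus Z|$, $\Lambda=N\setminus(N_{3r}\cup Z)$, and $\tau=q+u-w_T$. Given $R\subseteq\Lambda$, put
\[
y(R)=\frac{\tau-w_R}{3r}=\frac{n'}2+\frac{w_\Lambda/2-w_R}{3r}+O(1).
\]
The number of coalitions counted in \eqref{eq:count} with $S\cap\Lambda=R$ is $\binom{n'}{y(R)}$ if $y(R)$ is an integer, and zero otherwise.

Choose $R$ uniformly at random. The variable $|R\cap N_{3r-1}|$ is binomial with a number of trials tending to infinity, so it is asymptotically uniform modulo $3r$. It is independent of the rest of $R$, and these players have weight $-1$ modulo $3r$. Hence $y(R)$ is an integer with probability $1/(3r)+o(1)$.

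The variance of $w_R$ is $O(|\Lambda|)=o(n)$. By Chebyshev's inequality, $y(R)=n'/2+o(\sqrt n)$ with probability $1-o(1)$. For such integers, Stirling's formula gives $\binom{n'}{y(R)}=(1+o(1))2^{n'}\sqrt{2/(\pi n)}$, and this expression is an upper bound for all other integers. Summing over $R$ and using $n'+|\Lambda|=n-|Z|$ proves \eqref{eq:count}. In particular, $|L_u|=(1+o(1))K$.

\medskip
\textit{Step 2: exceptional coalitions}. Fix a division of $G$. The estimates below do not depend on which one. For $S\in M(G)$, let $B(S)$ be its block and let $D(S)=B(S)\setminus S$. A block \textit{fills} $N_j$ if it contains more than $\frac45n_j$ players of $N_j$. A coalition $S\in L_1\cup\dots\cup L_{2r-1}$ is \textit{exceptional} if one of the following holds:
\begin{enumerate}
\item[(i)] $|S\cap N_j|>\frac23n_j$ for some $j$;
\item[(ii)] for some $j<3r$, $D(S)$ meets $N_j$ and $B(S)$ does not fill $N_{j+1}$;
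\item[(iii)] $S$ has excess at least $r$, $D(S)$ meets $N_{3r}$, and $B(S)$ does not fill $N_{2r}$.
\end{enumerate}
We show that there are $o(K)$ exceptional coalitions. By Hoeffding's inequality, at most $2^n\sum_je^{-n_j/18}=o(K)$ coalitions satisfy (i).

For (ii), fix $j$ and the excess $u\ge1$, and let $E$ be the set of coalitions concerned. For each $S\in E$, choose one $x\in D(S)\cap N_j$. For each of the at least $n_{j+1}/5$ players $y\in N_{j+1}\setminus B(S)$, form
\[
X=S\cup\{x,y\}\in L_{u+2j+1}.
\]
The set $X$ determines $y$. Indeed, suppose that $(S',x',y')$ gives the same $X$ with $y'\ne y$. Then $X\setminus\{y,y'\}$ has excess $u-1\ge0$ and lies in both $B(S)$ and $B(S')$. By \eqref{eq:losing} these blocks coincide, so $y\in X\setminus\{y'\}\subseteq B(S)$, a contradiction. Given $X$ and $y$, there are at most $n_j$ possibilities for $x$, and hence for $S$. Therefore
\[
|E|\,\frac{n_{j+1}}5\le n_j\,|L_{u+2j+1}|,
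\]
and $|E|=o(K)$ by \eqref{eq:sizes} and \eqref{eq:count}.

For (iii), fix the excess $u\ge r$, and again let $E$ be the set of coalitions concerned. For each $S\in E$, choose one $x\in D(S)\cap N_{3r}$. For each pair $Y\subseteq N_{2r}\setminus B(S)$, form
\[
X=S\cup\{x\}\cup Y\in L_{u+7r}.
\]
If $(S',x',Y')$ gives the same $X$, then $X\setminus(Y\cup Y')$ has excess at least $u+7r-8r\ge0$ and lies in both blocks. Thus $B(S)=B(S')$ and $Y=X\setminus B(S)=Y'$. So $X$ determines $Y$, and
\[
|E|\binom{\lceil n_{2r}/5\rceil}2\le n\,|L_{u+7r}|.
\]
Again $|E|=o(K)$ by \eqref{eq:sizes} and \eqref{eq:count}.

\medskip
\textit{Step 3: regular coalitions}. Call the other members of $L_1\cup\dots\cup L_{2r-1}$ \textit{regular}. Let $S$ be regular, and suppose that $B(S)$ does not fill $N_{3r}$. We claim that
\begin{equation}\label{eq:regular}
D(S)\subseteq N_{3r},\qquad\text{and}\qquad B(S)=S\ \text{ if $S$ has excess at least $r$.}
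\end{equation}
Suppose that $D(S)$ meets $N_j$ with $j<3r$. Since (ii) fails, $B(S)$ fills $N_{j+1}$. Since (i) fails, $D(S)$ then meets $N_{j+1}$. Repeating the argument shows that $B(S)$ fills $N_{3r}$, a contradiction. This proves the first assertion.

If $S$ has excess at least $r$ and $D(S)\ne\emptyset$, then $D(S)$ meets $N_{3r}$. Since (iii) fails, $B(S)$ fills $N_{2r}$. Hence $D(S)$ meets $N_{2r}$, against the first assertion.

\medskip
\textit{Step 4: counting blocks}. We show that the division has at least $(r-1-o(1))K$ blocks. If no block fills $N_{3r}$, every regular member of $L_r\cup\dots\cup L_{2r-1}$ is a block by \eqref{eq:regular}, and there are $(r-o(1))K$ of them.

Suppose now that a block $B^*$ fills $N_{3r}$. For large $n$ it is the only one, because two such blocks would share more than $\frac35n_{3r}$ players of weight $3r$, whose total weight exceeds $q$. Let $Z=N\setminus B^*$, which is non-empty. A regular coalition that meets $Z$ is not contained in $B^*$, so \eqref{eq:regular} applies to it. In particular, the regular members of $L_r\cup\dots\cup L_{2r-1}$ that meet $Z$ are blocks. Fix an integer $c$ with $2^c\ge r$.

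If $|Z|\ge c$, apply \eqref{eq:count} to a $c$-subset of $Z$. The number of these blocks is at least $(r(1-2^{-c})-o(1))K\ge(r-1-o(1))K$.

If $|Z|<c$, their number is $(r(1-2^{-|Z|})-o(1))K$. To find more blocks, fix $z\in Z$ and consider the regular coalitions $S\in L_1\cup\dots\cup L_{r-1}$ with $S\cap Z=\{z\}$. There are $((r-1)2^{-|Z|}-o(1))K$ of them. Each satisfies $D(S)\subseteq Z$. Indeed, a player $x\in D(S)\setminus Z$ would have weight $3r\ge w_z$ by \eqref{eq:regular}, and $(S\setminus\{z\})\cup\{x\}$ would be a winning subset of $B(S)\cap B^*$. Therefore $S=(B(S)\setminus Z)\cup\{z\}$, so different coalitions $S$ have different blocks. These blocks were not counted before, since each block counted before contains only one minimal winning coalition, whose excess is at least $r$. In total there are at least $(r-2^{-|Z|}-o(1))K$ blocks.

In all cases,
\[
\mu(G)\ge\Big(\frac{r-1}{3r}-o(1)\Big)\binom n{\lfloor n/2\rfloor}.
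\]
Choosing $r$ with $1/(3r)<\varepsilon$ proves the lower bound. The order of $P(n)$ follows with Theorem~\ref{thm:upper}.
\end{proof}

\section{The National Assembly of Ecuador}\label{sec:ecu}

\citet{AAM} study six compositions of this assembly during 2021. Each has six legislative benches, $137$ seats, and quota $70$. Table~\ref{tab:ecu} lists their data, together with the least $p$ for which each game is $p$-determined. These values are derived below.

\begin{table}[ht]
\centering
\begin{tabular}{r|cccccc|c}
\hline
 & UNES & MUPP & CREO/BAN & ID & PSC & IND & Least $p$\\ \hline
May        & 49 & 27 & 12 & 18 & 18 & 13 & 4\\
June       & 48 & 25 & 25 & 16 & 14 & 9  & 3\\
July       & 47 & 24 & 25 & 16 & 14 & 11 & 3\\
12 October & 47 & 25 & 25 & 14 & 14 & 12 & 3\\
26 October & 47 & 25 & 26 & 14 & 14 & 11 & 3\\
December   & 47 & 25 & 28 & 14 & 14 & 9  & 3\\ \hline
\end{tabular}
\caption{Seats in 2021 and the size of the mergers needed. The third bench is CREO in May and BAN afterwards.}\label{tab:ecu}
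\end{table}

For May, let $R=\{\text{ID, PSC, CREO, IND}\}$. The eleven minimal winning coalitions are $\{\text{UNES, MUPP}\}$, UNES with two benches of $R$, and MUPP with three benches of $R$. Those whose last member is CREO cover $N$, so the game is $2$-prime by Theorem~\ref{thm:two}. By Theorem~\ref{thm:all}, every vector that adds up to $1$ is the value in this game of some index satisfying EFF, NP, SYMw, and MER($2$).

The coalitions $\{\text{UNES, MUPP}\}$, $\{\text{UNES}\}\cup R$, and $\{\text{MUPP}\}\cup R$ form a division. Divisions of the last two correspond to divisions of $U_{4,2}$ and $U_{4,3}$. Both games have merging number $4$, by the de Bruijn-Erdős theorem and the proof of Theorem~\ref{thm:upper}. These three coalitions are therefore the $3$-factors, and the game is not $3$-determined. It is $4$-determined because $P(4)=4$.

The freedom left by $p=3$ is considerable. For $\Phi=\CM$, the three factors have coefficients $1/11$, $6/11$, and $4/11$ in \eqref{eq:seed}. Non-negative seeds give UNES any power between $\frac1{11}\cdot\frac{49}{76}\approx0.0586$ and $\frac1{11}\cdot\frac{49}{76}+\frac6{11}\approx0.6041$. Its Colomer-Martínez index is approximately $0.3954$.

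From June to December, let $R'=\{\text{ID, PSC, IND}\}$. The minimal winning coalitions are $\{\text{UNES, MUPP}\}$, $\{\text{UNES, BAN}\}$, UNES with two benches of $R'$, and MUPP and BAN with two benches of $R'$. Those whose last member is IND cover $N$, so these games are also $2$-prime. The coalitions $\{\text{UNES, MUPP, BAN}\}$, $\{\text{UNES}\}\cup R'$, and $\{\text{MUPP, BAN}\}\cup R'$ form a division, and each contains at most three minimal winning coalitions. Hence these games are $3$-determined.

Finally, if the $137$ members are taken as individual players, Theorem~\ref{thm:equal} shows that the four properties do not determine the index unless $p\ge\frac5{72}\binom{137}{70}>10^{38}$.

\section{Conclusions and future work}\label{sec:conc}

The characterizations of the Colomer-Martínez and Holler-Colomer-Martínez indices by WM-mergeability need mergers of $\Theta(2^n/\sqrt n)$ games, while their counterparts for simple games need only two. For each smaller bound, the factorization identifies the games in which the index is still determined. Table~\ref{tab:sum} collects the results.

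\begin{table}[ht]
\centering
\begin{tabular}{r|l}
\hline
\textbf{Bound} & \textbf{Games in which the index is determined}\\ \hline
$p=2$ & those whose minimal winning coalitions have distinct last members\\
any $p\ge2$ & those whose $p$-factors are minimal winning coalitions\\
$p\ge P(n)$ & all games with $n$ players\\ \hline
\end{tabular}
\caption{Scope of EFF, NP, SYMw, and MER($p$).}\label{tab:sum}
\end{table}

We have not determined whether $P(n)/\binom n{\lfloor n/2\rfloor}$ converges, only that its limit points lie in $[\frac13,\frac12]$. In a division of $U_{n,k}$, the blocks with $k+1$ players form a constant weight code of minimum distance at least four, so the sizes of such codes are relevant to this question. The computational complexity of finding $\mu(G)$ and the $p$-factors from the weights is also left open.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2012)]{AMMV}
Alon N, Mellinger KE, Mubayi D, Verstra\"ete J (2012) The de Bruijn-Erd\H{o}s theorem for hypergraphs. Designs, Codes and Cryptography 65:233--245. Theorem numbering as in arXiv:1007.4150.

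\bibitem[Armijos-Toro et~al.(2024)]{AAM}
Armijos-Toro LM, Alonso-Meijide JM, Mosquera MA (2024) Mergeable weighted majority games and characterizations of some power indices. Annals of Operations Research 336:1373--1393. arXiv:2402.06298.

\bibitem[Colomer and Mart\'inez(1995)]{CM}
Colomer JM, Mart\'inez F (1995) The paradox of coalition trading. Journal of Theoretical Politics 7:41--63.

\bibitem[de~Bruijn and Erd\H{o}s(1948)]{dBE}
de Bruijn NG, Erd\H{o}s P (1948) On a combinatorial problem. Indagationes Mathematicae 10:421--423.

\bibitem[Deegan and Packel(1978)]{DP}
Deegan J, Packel EW (1978) A new index of power for simple $n$-person games. International Journal of Game Theory 7:113--123.

\bibitem[Derks and Haller(1999)]{DH}
Derks JJM, Haller HH (1999) Null players out? Linear values for games with variable supports. International Game Theory Review 1:301--314.

\bibitem[Holler and Packel(1983)]{HP}
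Holler MJ, Packel EW (1983) Power, luck and the right index. Zeitschrift f\"ur National\"okonomie 43:21--29.

\bibitem[Johnson(1962)]{Johnson}
Johnson SM (1962) A new upper bound for error-correcting codes. IRE Transactions on Information Theory 8:203--207.

\bibitem[Sperner(1928)]{Sperner}
Sperner E (1928) Ein Satz \"uber Untermengen einer endlichen Menge. Mathematische Zeitschrift 27:544--548.

\end{thebibliography}
\end{document}
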